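# A short analysis of the reduction from reinforcement learning to KWIK online regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Littman reduced finite-horizon reinforcement learning to KWIK online regression and bounded the sample complexity of exploration of the resulting algorithm, REKWIRE. This paper derives their bound, improved by a factor of the horizon, from a counting observation, one induction, and Markov's inequality. The proof uses the same two guarantees on the regression learners as the original. We state these as an assumption because they do not follow from admissibility of the learner: a three-state example shows that, with admissibility alone, the original theorem is false. We also give a modified reduction for which admissibility does suffice, at the price of a larger polynomial bound.

**Keywords** Reinforcement learning · Exploration · PAC-MDP · Knows What It Knows (KWIK) · Online regression

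**Mathematics Subject Classification (2020)** 68T05

## 1 Introduction

An agent in an unfamiliar environment must spend some episodes gathering information. The *sample complexity of exploration* [7] measures this cost by counting the episodes in which its policy is not near-optimal. In large problems, one would like the count to depend on the difficulty of a regression problem and not on the number of states.

Li and Littman [9] proposed such a reduction. Their algorithm, REKWIRE, assigns to each of $H$ stages a regression learner that either predicts accurately or abstains, and that abstains at most $\zeta_0$ times. Their main result [9, Theorem 2] says that, if the regression and approximation errors are $O(\epsilon/H^3)$, then with probability at least $1-\delta$ the policy is $\epsilon$-optimal in all but

$$
O\!\left(\frac{H^3}{\epsilon}\left(\zeta_0\!\left(d,\frac{H^3}{\epsilon},\frac H\delta\right)+\log\frac1\delta\right)\right) \tag{1}
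$$

episodes. The proof bounds the abstentions and the distance to the optimal Q-function by induction. It also needs a lemma on maxima, a performance-difference lemma, and a Chernoff-type lemma.

Our main contribution is a shorter proof that uses none of these results. We count episodes instead of individual abstentions, and we compare the estimates directly with the value of the policy being executed. The resulting bound is smaller than (1) by a factor of $H$ and tolerates errors $H$ times larger.

One qualification is necessary. The proof in [9] takes each learner to meet its KWIK guarantees with the Bellman backup as its target. We work from that same premise (Assumption 1). In [9] the premise is attributed to admissibility of the learner, but that inference is invalid, and the theorem fails if only admissibility is assumed. For that setting we prove a polynomial bound for a different algorithm, without recovering the rate (1).

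Section 2 recalls the regression model, and Section 3 contains the short proof. Section 4, on which the proof does not depend, gives the counterexample and the modified reduction. Sections 5 and 6 discuss earlier work and what remains open.

## 2 KWIK online regression

Our inputs are state–action pairs $x$ with features $\phi(x)\in\mathbb R^d$, and $\mathcal F$ is a class of functions from features to $[-1,1]$. In the KWIK ("Knows What It Knows") protocol [10], inputs are chosen adaptively. The learner answers each with either a number, called a *valid* prediction, or the symbol $\perp$. After answering $\perp$ it receives a label in $[-1,1]$.

**Definition 1** A learner $\mathcal A_0$ is *admissible* if the following holds for all parameters $\epsilon,\delta>0$. Suppose each input $x$ has a fixed label distribution with mean $g(x)$, and $\sup_x|g(x)-f(\phi(x))|\le\xi$ for some $f\in\mathcal F$. Then, with probability at least $1-\delta$:

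- every valid prediction is within $\epsilon+\xi$ of $g(x)$;
- at most $\zeta_0(d,1/\epsilon,1/\delta)$ answers are $\perp$, where $\zeta_0$ is a polynomial.

As in the analysis of [9], we regard the learner between training examples as a function that can be evaluated at any state–action pair without being changed. The accuracy guarantee then holds at all inputs simultaneously, since an adversary could present an inaccurately predicted input as soon as one exists. All functions are assumed measurable.

## 3 Model-free reinforcement learning with KWIK regression

### 3.1 Preliminaries

Consider a Markov decision process (MDP) with state space $S$, finite action set $A$, horizon $H$, rewards in $[0,1]$, and start-state distribution $\mu_0$. Write $V_h^\pi$ for the value of a policy $\pi$ from stage $h$, and $V_h^*,Q_h^*$ for the value functions of an optimal policy $\pi^*$. Values at stage $H+1$ are zero. The Bellman backup of $V:S\to\mathbb R$ is

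$$
BV(s,a)=\mathbf E[\,r+V(s')\mid s,a\,].
$$

A policy $\pi$ is *$\epsilon$-optimal* in an episode starting at $s_1$ if $V_1^*(s_1)-V_1^\pi(s_1)<\epsilon$.

REKWIRE runs one copy of $\mathcal A_0$ for each stage $h$, with parameters $\epsilon_h,\delta_h$. Let $\hat Q_h(s,a)$ be $H$ times the current prediction of copy $h$, or $\perp$ if it abstains. Call $s$ *known* at stage $h$ if $\hat Q_h(s,a)\ne\perp$ for every $a$, and in that case put $\hat V_h(s)=\max_a\hat Q_h(s,a)$. At stage $H+1$ all states are known and $\hat V_{H+1}=0$.

**Algorithm 1** (REKWIRE [9]) In each episode:

1. For $h=1,\dots,H$, if $s_h$ is known, take an action maximizing $\hat Q_h(s_h,\cdot)$. Otherwise take an action $a_h$ with $\hat Q_h(s_h,a_h)=\perp$. Break ties by any rule fixed before the episode.
2. After the episode, for every $h$ such that $s_{h+1}$ was known, give copy $h$ the input $(s_h,a_h)$ with label $(r_h+\hat V_{h+1}(s_{h+1}))/H$.

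Let $\xi_h$ bound the approximation error at stage $h$, and abbreviate

$$
\zeta_h=\zeta_0(d,1/\epsilon_h,1/\delta_h),\qquad \eta_h=H(\epsilon_h+\xi_h),\qquad \Delta_h=\sum_{l=h}^H\eta_l .
$$

The target of copy $h$, before rescaling, is $B\hat V_{h+1}$ [9, Eq. (2)]. To define it, the analysis must also assign values to unknown states. In [9, footnote 3] the estimates are taken to lie within $\Delta_h$ of the optimal values. We allow, more generally, any assignment with

$$
V_h^*(s)-\Delta_h\le\hat V_h(s)\le H+\Delta_h\qquad\text{for $s$ unknown at stage $h$.} \tag{2}
$$

The assignment may change between episodes, and the algorithm never uses it.

**Assumption 1** For each $h$, with probability at least $1-\delta_h$, copy $h$ meets its two guarantees throughout the run:

- A. (*Few abstentions*) It receives at most $\zeta_h$ labels for inputs on which it has just answered $\perp$.
- B. (*Accuracy*) $|\hat Q_h(s,a)-B\hat V_{h+1}(s,a)|\le\eta_h$ wherever $\hat Q_h(s,a)\ne\perp$.

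These are the two facts that the proof of [9, Theorem 1] draws from its oracle, for parts I and III respectively. Let $G$ be the event that they hold at all stages.

### 3.2 The sample complexity of exploration

The copies do not change during an episode, so the agent follows a fixed policy $\pi$ within it. Let $p_h(s)$ be the probability that $\pi$, started from $s$ at stage $h$, meets an unknown state at that stage or later.

**Theorem 1** *On the event $G$:*

I. *At most $Z=\sum_{h=1}^H\zeta_h$ episodes meet an unknown state.*

II. *In every episode, for all $h$ and $s$,*

$$
V_h^*(s)-\Delta_h\;\le\;\hat V_h(s)\;\le\;V_h^\pi(s)+\Delta_h+Hp_h(s).
$$

*Proof* The last unknown state of an episode has a known successor, so the $\perp$ chosen there receives a label. By Assumption 1A this happens at most $Z$ times, which proves part I.

For part II, induct downward from stage $H+1$, where all terms vanish. If $s$ is unknown, then $p_h(s)=1$ and the claim follows from (2). If $s$ is known, let $a=\pi(s,h)$ and $a^*=\pi^*(s,h)$, and note that $p_h(s)=\mathbf E[p_{h+1}(s')\mid s,a]$. Assumption 1B and the induction hypothesis give

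$$
\begin{aligned}
\hat V_h(s)&\ge\hat Q_h(s,a^*)\ge B\hat V_{h+1}(s,a^*)-\eta_h\ge V_h^*(s)-\Delta_h,\\
\hat V_h(s)&=\hat Q_h(s,a)\le B\hat V_{h+1}(s,a)+\eta_h\le V_h^\pi(s)+\Delta_h+Hp_h(s).\qquad\square
\end{aligned}
$$

**Theorem 2** *Let $\epsilon>0$ and $0<\delta<1$. Suppose Assumption 1 holds with $\epsilon_h+\xi_h\le\epsilon/(4H^2)$ and $\delta_h=\delta/(2H)$. Then, with probability at least $1-\delta$, the policy of REKWIRE is $\epsilon$-optimal in all but at most*

$$
M=\frac{4H}{\epsilon}\left(\sum_{h=1}^H\zeta_h+\ln\frac2\delta\right)
$$

*episodes.*

*Proof* Call an episode *risky* if $p=p_1(s_1)\ge\epsilon/(2H)$. On $G$, Theorem 1 gives

$$
V_1^*(s_1)-V_1^\pi(s_1)\le2\Delta_1+Hp\le\epsilon/2+Hp,
$$

so the policy is $\epsilon$-optimal in every episode that is not risky.

Among the first $t$ episodes, let $M_t$ count the risky ones and $N_t$ those that meet an unknown state. Given the past and the start state, an episode multiplies $2^{-N_t}$ by a factor of mean $1-p/2\le e^{-p/2}$. Hence

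$$
\mathbf E\big[2^{-N_t}e^{\epsilon M_t/(4H)}\big]\le1\qquad\text{for all }t.
$$

Since $N_t\le Z$ on $G$, Markov's inequality yields

$$
\Pr(G\text{ and }M_t>M)\le2^Ze^{-\epsilon M/(4H)}\le\delta/2 .
$$

These events increase with $t$. Let $t\to\infty$ and add $\Pr(G^c)\le\delta/2$. $\square$

To obtain (1), take $\epsilon_h=\epsilon/(8H^3)$ and $\xi_h\le\epsilon/(8H^3)$. Then

$$
M=\frac{4H^2}{\epsilon}\,\zeta_0\!\left(d,\frac{8H^3}{\epsilon},\frac{2H}\delta\right)+\frac{4H}{\epsilon}\ln\frac2\delta ,
$$

which is (1) with a factor of $H$ to spare. Other constants in the hypotheses only rescale $\epsilon$, as in [9].

Although we did not need them, the intermediate bounds of [9, Theorem 1] also hold on $G$. An episode with an unknown state at stage $h$ has its last unknown state at some stage $l\ge h$. So stage $h$ produces $\perp$ in at most $\sum_{l\ge h}\zeta_l$ timesteps, and all stages together in at most $\sum_h h\zeta_h$.

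For the error bound, suppose as in [9] that the values assigned to unknown states are within $\Delta_h$ of $V_h^*$. If $|\hat V_{h+1}-V_{h+1}^*|\le\Delta_{h+1}$ everywhere, Assumption 1B gives $|\hat Q_h-Q_h^*|\le\Delta_h$ at all valid predictions. Maximizing over actions continues the induction.

## 4 The role of the assumption

### 4.1 A counterexample

REKWIRE keeps a transition only when its successor is known. Its labels therefore estimate the backup *conditioned on reaching a known state*, which can differ from the backup itself.

Take a finite MDP with indicator features, so that $d=|S||A|$. Let $\mathcal F$ contain all tables, so that $\xi_h=0$. The *table learner* answers $\perp$ on an input until it has

$$
m=\lceil2\epsilon_0^{-2}\ln(2d/\delta_0)\rceil
$$

labels for it, and thereafter predicts the mean of those $m$ labels. Here $\epsilon_0,\delta_0$ are its parameters. By Hoeffding's inequality and a union bound, it is admissible with at most $dm$ abstentions. This is the instantiation suggested in [9, Section 6].

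**Proposition 1** *There is an MDP with three states, two actions and $H=2$ such that, for every $m\ge1$, REKWIRE with the table learner has probability at least $1/2$ of being suboptimal by $1/10$ in all but finitely many episodes.*

*Proof* Episodes start at $s_0$. Action $a$ pays $0$ and leads to $v$ with probability $1/5$, and otherwise to $u$. Action $b$ pays $1/10$ and leads to $u$. The states $u$ and $v$ are absorbing, and both actions pay $0$ at $u$ and $1$ at $v$. Thus $Q_1^*(s_0,a)=1/5$ and $Q_1^*(s_0,b)=1/10$.

Each of $u$ and $v$ becomes known at stage 2 after exactly $2m$ visits. Whatever the past, an episode visits $v$ with probability at most $1/5$. The expected number of visits to $v$ before the $4m$-th visit to $u$ is therefore at most $4m\sum_{j\ge1}5^{-j}=m$. By Markov's inequality, with probability at least $1/2$ there are fewer than $2m$ such visits, and $v$ stays unknown during this period.

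In that case, the labels copy 1 receives during the period come exactly from visits $2m+1,\dots,4m$ to $u$. REKWIRE chooses a $\perp$ action whenever there is one, so each action gets $m$ of these labels. The resulting predictions are $\hat Q_1(s_0,a)=0$ and $\hat Q_1(s_0,b)=1/10$, and the agent takes $b$ forever after. $\square$

Hence [9, Theorem 2], read with admissibility as its only hypothesis on the learner, fails for $\epsilon\le1/10$ and $\delta<1/2$.

With deterministic transitions, by contrast, the table learner satisfies Assumption 1. Whether a label is kept is then decided before the reward is drawn, and a known successor's estimate never changes. So $\hat Q_h-B\hat V_{h+1}$ is just the error in an average of $m$ independent rewards, to which Hoeffding's inequality applies.

### 4.2 A reduction from admissibility

To apply Definition 1 directly, each learner needs a fixed target and labels that are not filtered by their outcome. We arrange this by training fresh copies one at a time, treating $\perp$ optimistically, and changing a randomized policy slowly.

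Let $|A|\ge2$ and $\epsilon,\delta\in(0,1)$. Set

$$
K=\left\lceil\frac{4H^3\ln|A|}{\epsilon}\right\rceil,\qquad \epsilon_0=\frac{\epsilon}{8H^2},\qquad \delta_0=\frac{\delta}{2KH},\qquad \theta=\frac{\epsilon}{12H^2},
$$

and let $\zeta=\zeta_0(d,1/\epsilon_0,1/\delta_0)$ and $n=\lceil\theta^{-1}\ln((\zeta+1)/\delta_0)\rceil$.

**Algorithm 2** Let $\pi^0$ choose actions uniformly. In round $k=1,\dots,K$, put $\hat V_{H+1}=0$ and run the following phase for $h=H,\dots,1$.

1. Start a new copy of $\mathcal A_0$ with parameters $\epsilon_0,\delta_0$, and run episodes with $\pi^{k-1}$. Whenever the copy answers $\perp$ on $(s_h,a_h)$, give it the label $(r_h+\hat V_{h+1}(s_{h+1}))/H$. Stop after $n$ consecutive episodes without such an answer.
2. Let $U_h$ be the set of pairs on which the copy now abstains. On $U_h$, put $\hat Q_h=H-h+1$. Elsewhere let $\hat Q_h$ be $H$ times the prediction, clipped to $[0,H-h+1]$.
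3. Define

$$
\begin{aligned}
\hat V_h(s)&=H^2\ln\sum_a\pi_h^{k-1}(a\mid s)\,e^{\hat Q_h(s,a)/H^2},\\
\pi_h^k(a\mid s)&=\pi_h^{k-1}(a\mid s)\,e^{(\hat Q_h(s,a)-\hat V_h(s))/H^2}.
\end{aligned}
$$

In each episode after round $K$, draw $k$ uniformly from $\{1,\dots,K\}$ and follow $\pi^k$.

These functions are evaluated on demand, with $O(K|A|)$ calls to stored copies per timestep. Write $J(\pi)=\mathbf E_{s_1\sim\mu_0}V_1^\pi(s_1)$. The approximation hypothesis below is the analogue of [9, Eq. (3)] for the estimates of Algorithm 2. For tables it holds with $\xi=0$.

**Theorem 3** *Let $\mathcal A_0$ be admissible. Suppose every target $B\hat V_{h+1}/H$ arising in Algorithm 2 is uniformly within $\xi\le\epsilon/(8H^2)$ of $f\circ\phi$ for some $f\in\mathcal F$. Then, with probability at least $1-\delta$, training ends within*

$$
KH(\zeta+1)n=O\!\left(\frac{H^6\ln|A|}{\epsilon^2}\,(\zeta+1)\ln\frac{\zeta+1}{\delta_0}\right)
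$$

*episodes, and the policy used afterwards has expected return greater than $J(\pi^*)-\epsilon$.*

*Proof* Condition on the history before a phase. Since $0\le\hat V_{h+1}\le H-h$, the labels lie in $[0,1]$. Their distributions are fixed, with mean $B\hat V_{h+1}/H$. So, except with probability $\delta_0$, the copy is accurate and receives at most $\zeta$ labels, and the phase lasts at most $(\zeta+1)n$ episodes.

A version of the copy that abstains with probability above $\theta$ survives $n$ episodes with probability at most $e^{-\theta n}\le\delta_0/(\zeta+1)$. Take a union bound over the first $\zeta+1$ versions and over all $KH$ phases. With probability at least $1-2KH\delta_0=1-\delta$, every phase ends in the stated time with

$$
\Pr\nolimits_{\pi^{k-1}}\big((s_h,a_h)\in U_h\big)\le\theta,\qquad -\eta-H\mathbf 1_{U_h}\le B\hat V_{h+1}-\hat Q_h\le\eta, \tag{3}
$$

where $\eta=\epsilon/(4H)$. For the second statement, note that $B\hat V_{h+1}\in[0,H-h+1]$, so clipping cannot increase the error and $\hat Q_h\ge B\hat V_{h+1}$ on $U_h$.

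Fix such an outcome of training and a round $k$. The log-likelihood ratio of a trajectory under $\pi^k$ and $\pi^{k-1}$ is

$$
L_k=\sum_{h=1}^H\ln\frac{\pi_h^k(a_h\mid s_h)}{\pi_h^{k-1}(a_h\mid s_h)}=\frac1{H^2}\sum_{h=1}^H\big(\hat Q_h(s_h,a_h)-\hat V_h(s_h)\big)\le1 .
$$

Thus $\Pr_{\pi^k}((s_h,a_h)\in U_h)\le e\theta<3\theta$. Also $\mathbf E_{\pi^k}L_k\ge0$, because it is a relative entropy. For any policy $\sigma$, telescoping $\sum_h(r_h+\hat V_{h+1}(s_{h+1})-\hat V_h(s_h))$ gives

$$
J(\sigma)-\mathbf E\hat V_1(s_1)=\mathbf E_\sigma\sum_{h=1}^H(B\hat V_{h+1}-\hat Q_h)(s_h,a_h)+H^2\,\mathbf E_\sigma L_k .
$$

Subtract the case $\sigma=\pi^k$ from the case $\sigma=\pi^*$ and apply (3):

$$
J(\pi^*)-J(\pi^k)<2H\eta+3H^2\theta+H^2\,\mathbf E_{\pi^*}L_k=\frac{3\epsilon}4+H^2\,\mathbf E_{\pi^*}L_k .
$$

On every trajectory, $\sum_kL_k=\sum_h\ln\big(|A|\,\pi_h^K(a_h\mid s_h)\big)\le H\ln|A|$. Averaging over $k$ leaves a gap below $3\epsilon/4+H^3\ln|A|/K\le\epsilon$. $\square$

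## 5 Related work

REKWIRE and the bound (1) are due to Li and Littman [9], building on the KWIK framework of [10]. Charging an episode to its last unknown state is an unrolled form of their counting induction. We know of no other simplification of their analysis and no earlier statement of Proposition 1. Szita and Szepesvári [15] study KWIK reductions with approximation error in which the learner estimates a model.

Theorem 1(II) is a version of the explore-or-exploit and optimism arguments of [1, 7, 8]. The closest general results are the PAC-MDP theorems of Strehl, Li and Littman [13, 14]. They take optimism, accuracy in an auxiliary known-state MDP, and a bound on escapes as hypotheses, each to be verified separately. Here one induction in the original MDP supplies both value comparisons. The exponential-moment step in Theorem 2 is standard; see [3] for a related use. It also covers the dependence between episodes, whereas [9, Lemma 3] is stated for independent trials.

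Algorithm 2 adapts known policy-optimization ideas to an abstaining oracle. Optimistic evaluation from fresh on-policy data, and a bounded likelihood ratio between nearby softmax policies, come from Liu et al. [11]. The logarithmic backup is that of regularized dynamic programming [6], which Moulin and Neu [12] combined with optimism. The value decomposition is of the kind used in [2, 4]. Our approximation hypothesis concerns backups of nonlinear estimates, so Theorem 3 does not address learning under linear Bellman completeness alone, for which see Fan [5].

## 6 Discussion and conclusions

Given the two guarantees that the original analysis takes from its learners, the bound for REKWIRE follows in three steps. Every episode that meets an unknown state uses up a label. A policy that is unlikely to meet one is near-optimal. Episodes that are likely to meet one therefore cannot be numerous.

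Those guarantees must be assumed or verified separately, because REKWIRE biases the labels by discarding transitions. Algorithm 2 removes the bias, but its bound has an extra factor of $1/\epsilon$ and a higher power of $H$, and its guarantee is averaged over the start state. We leave open whether some reduction attains (1) from admissibility and small approximation error alone.
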